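# Convex Regularization Cannot Give Fast Rates for Online Non-Convex Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online regression with the square loss and a Lipschitz model with $d$ parameters admits $\mathcal O(d\log T)$ regret. If the model is non-convex and is accessed through an offline training oracle, the best known regret is $\mathrm{poly}(d)\sqrt T$, obtained by adding a random linear term to the training loss (Suggala and Netrapalli, 2020). We settle whether this gap can be closed. We first show that no convex regularizer closes it. A learner may choose arbitrary convex penalties and constraints adaptively, predict improperly, and read $e^{\sqrt d}$ bits of oracle output. It still suffers regret $\sqrt T/d^4$ on a well-specified instance, at every polynomial horizon $T\ge d^6$. We then show that a random trigonometric regularizer closes the gap, giving $\mathcal O(d\log(dT))$ regret with two oracle calls per round. For contextual bandits with adversarial contexts, the optimal exponent of $T$ is $3/4$ under convex regularization, while the trigonometric regularizer gives $\tilde{\mathcal O}(\sqrt{KdT})$ regret with one call per round.

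## 1 Introduction

In online regression, a learner predicts a sequence of outcomes and competes with the best parameter of a model $f(\theta;\cdot)$. The curvature of the square loss makes this problem statistically easy, even when $f$ is non-linear in $\theta$. For a bounded Lipschitz model with $d$ parameters, exponential weights over a net has the *fast rate* $\mathcal O(d\log T)$ (Cesa-Bianchi and Lugosi, 2006). For large $T$, linear models already require this order (Vovk, 2001). Fast rates also matter for decision making, since they yield $\tilde{\mathcal O}(\sqrt T)$ regret for contextual bandits (CBs) with adversarial contexts (Foster and Rakhlin, 2020).

The net is exponentially large. What one usually has for a non-convex model is a training routine, which minimizes a loss on a data set plus a regularizer. Agarwal et al. (2019) proposed to treat this routine as an oracle, and showed that a random linear regularizer gives sublinear regret. Suggala and Netrapalli (2020) improved the bound to $\mathrm{poly}(d)\sqrt T$. This leaves the following question.

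> *Can a regularized training oracle deliver fast rates for online regression with a non-convex model, and which regularizers are needed?*

### 1.1 Research Gaps in Online Non-Convex Regression

Three lines of work come close to this question. Table 1 lists the relevant rates.

1. **Linear perturbations (Agarwal et al., 2019; Suggala and Netrapalli, 2020):** The rate $\sqrt T$ of Follow the Perturbed Leader (FTPL) is optimal for general Lipschitz losses. That lower bound is statistical, so it does not apply to the square loss.
2. **Curvature-adaptive FTPL (Charikar et al., 2026):** FTPL can reach $\mathcal O(\log T)$ regret when the losses are strongly convex in the parameter. The square loss of a non-convex model is curved only in the prediction.
3. **Oracle lower bounds (Hazan and Koren, 2016; Wu, 2026):** These concern empirical risk minimization (ERM) over an unstructured class. Regularizers on a parameter space add real power, since linear ones already bypass the bound of Hazan and Koren.

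| Source | Regularizer | Regression regret | CB regret |
|---|---|---|---|
| Exponential weights | none; enumerates a net | $\mathcal O(d\log T)$ | $\tilde{\mathcal O}(\sqrt{KdT})$ |
| Suggala and Netrapalli (2020) | linear | $\mathcal O(d^{3/2}\sqrt T)$ | $\mathcal O(\sqrt K(dT)^{3/4})$ (Remark 4.1) |
| This work, lower bound | any convex | $\ge \sqrt T/d^4$ | $\ge T^{3/4}/d^3$ |
| This work, upper bound | trigonometric | $\mathcal O(d\log (dT))$ | $\tilde{\mathcal O}(\sqrt{KdT})$ |

*Table 1: Rates for 1-Lipschitz models on the unit ball, with horizon $T$ and $K$ arms.*

### 1.2 Our Contributions

1. **Lower bound for all convex regularizers:** Our main result, Theorem 3.1, rules out regret $\mathrm{poly}(d)\,T^{1/2-\varepsilon}$ for every $\varepsilon>0$. Weight decay, $\ell_1$ penalties, proximal terms, random quadratic forms and trust regions therefore cannot improve on the exponent of a linear perturbation.
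2. **A flatness lemma for convex sets:** Lemma B.1 shows that a convex set that is large at scale $\rho$ remains large at scale $\sqrt\epsilon\rho$ inside many of the balls of radius $\rho$ that it meets. The square root makes the exponent in the lower bound tight.
3. **Fast rates with a trigonometric regularizer:** The average of two randomly regularized fits has regret $\mathcal O(d\log(dT))$ without realizability (Theorem 3.2).
4. **Contextual bandits:** The same separation holds for CBs, with exponents $3/4$ and $1/2$ (Theorems 4.1 and 4.2).

## 2 Online Regression with a Training Oracle: Setting and Formulation

**Problem Formulation:** In round $t\in[T]$ the learner sees $x_t\in\mathcal X$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in[0,1]$. The pair $(x_t,y_t)$ may depend on all earlier rounds, but not on the learner's randomness in round $t$. Parameters range over the closed Euclidean unit ball $B\subset\mathbb R^d$.

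**Assumption 1 (Lipschitz model).** For each $x$, the map $f(\cdot\,;x):B\to[0,1]$ is $L$-Lipschitz, where $L\ge1$.

**Regret:** We measure performance by
$$\mathrm R_{\rm Sq}(T)=\mathbb E\Big[\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in B}\sum_{t=1}^T(f(\theta;x_t)-y_t)^2\Big].$$

**Definition 2.1 (Training oracle).** A query consists of finitely many contexts $x'_1,\dots,x'_n$, a continuous function $\Lambda:[0,1]^n\to\mathbb R$, and a proper lower semicontinuous regularizer $\Psi:B\to\mathbb R\cup\{+\infty\}$. The answer is the lexicographically smallest minimizer over $B$ of
$$\Lambda\big(f(\theta;x'_1),\dots,f(\theta;x'_n)\big)+\Psi(\theta),$$
together with its $n$ predictions.

**Definition 2.2 (Convex learner).** A *$Q$-bit convex learner* is a randomized learner that accesses $f$ only through queries with convex $\Psi$, and reads at most $Q$ bits of the answers in total. A bit is any predicate of an answer, chosen by the learner. All other computation is free.

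**Remark 2.1.** The function $\Lambda$ allows arbitrary losses, signed weights and invented labels. Taking $\Psi$ to be $0$ on a closed convex set and $+\infty$ elsewhere imposes a constraint. When that set is a single point, the query evaluates the model. An oracle Turing machine that runs in time $Q$ reads at most $Q$ bits.

**Notation:** $B(z,\rho)$ is the closed ball with center $z$ and radius $\rho$. Sums of sets are Minkowski sums, and $(u)_+=\max\{u,0\}$. The notation $\tilde{\mathcal O}$ omits logarithmic factors.

## 3 Online Regression with a Training Oracle: Regret Bounds

### 3.1 Lower bound for convex regularizers

**Theorem 3.1 (No fast rates from convex regularizers).** *Fix $p\ge6$. Let $d$ be sufficiently large in terms of $p$, and let $d^6\le T\le d^p$. For every $e^{\sqrt d}$-bit convex learner there are a 1-Lipschitz model $f$ on $\mathcal X=[0,1]$, a parameter $\theta^*\in B$ and a fixed sequence $x_1,\dots,x_T$ such that, with independent labels $y_t\sim\mathrm{Bernoulli}(f(\theta^*;x_t))$,*
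$$\mathrm R_{\rm Sq}(T)\ \ge\ \mathbb E\sum_{t=1}^T\big(\hat y_t-f(\theta^*;x_t)\big)^2\ \ge\ \frac{\sqrt T}{d^4}.$$

*Proof sketch.* The instance has $J$ stages. Stage $j$ repeats one context, whose mean label is $\frac12+\alpha\tau_j$ for a random sign $\tau_j$. The parameter space contains $J$ layers. Layer $j$ is correct on the earlier stages and offers both signs for stage $j$. Any point of a later layer would reveal $\tau_j$, so later layers must stay hidden. Appendix B carries out the following steps.

1. **Convex sets stay large at finer scales:** Each layer is an intersection of sparse random unions of balls, with one union for each of $k$ scales. A convex set that meets many balls at one scale is large, at the next scale, inside one of them.
2. **The current layer shields the later ones:** A stage is indexed by $k$ digits, and digit $i$ sets the density of balls at scale $i$. A later layer is much sparser at the first scale where its index differs. By Step 1, greater density at finer scales does not compensate. A convex set that misses the current layer is therefore unlikely to meet a later one.
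3. **The oracle reveals nothing about $\tau_j$:** We apply Step 2 to neighborhoods of the sublevel sets of $\Psi$. With high probability, deleting all later layers changes no answer.
4. **Each stage costs a constant:** Shrinking the scale by $\sqrt\epsilon$ allows nearly $1/\epsilon$ values of a digit. Up to powers of $d$, we obtain $J\approx\alpha^{-2}$ stages of $\alpha^{-2}$ rounds each, so $J\approx\sqrt T$. ∎

**Remark 3.1.** Since $p$ is arbitrary, no convex learner that reads $\mathrm{poly}(d,T)$ bits has regret $\mathrm{poly}(d)\,T^{1/2-\varepsilon}$. The exponent $1/2$ is attained. Suggala and Netrapalli (2020) consider a domain of $\ell_\infty$-diameter $D$ and losses that are $G$-Lipschitz in $\ell_1$. They show that FTPL with a random linear term has expected regret $\mathcal O(d^{3/2}DG\sqrt T)$ on every fixed sequence. Here $D=2$ and $G=2L$.

### 3.2 Regret bound for a trigonometric regularizer

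We now use a regularizer that decorrelates nearby parameters. Let $\delta=1/(L\sqrt T)$ and $M=\lceil C_0\,d\ln(2d/\delta)\rceil$, where $C_0$ is an absolute constant. Define the unit vector
$$\phi(\theta)=M^{-1/2}\big(\cos\langle\omega_i,\theta\rangle,\ \sin\langle\omega_i,\theta\rangle\big)_{i\le M}\in\mathbb R^{2M}.$$
We fix frequencies $\omega_i$ for which
$$\|\phi(\theta)-\phi(\theta')\|^2\ge\tfrac12\min\{1,\|\theta-\theta'\|^2/\delta^2\}\qquad\text{for all }\theta,\theta'\in B.\tag{1}$$
Gaussian frequencies have this property with high probability (Lemma C.1). Let $\nu$ be the distribution on $\mathbb R^{2M}$ with density proportional to $e^{-\|g\|}$. With $\ell_t(\theta)=(f(\theta;x_t)-y_t)^2$, one oracle call computes
$$\theta_t(g)=\arg\min_{\theta\in B}\ \sum_{t'<t}\ell_{t'}(\theta)-80\langle g,\phi(\theta)\rangle.\tag{2}$$

> **Algorithm 1 (TrigFTPL).** For $t=1,\dots,T$:
> 1. Receive $x_t$ and draw fresh independent $g,g'\sim\nu$.
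> 2. Predict $\hat y_t=\frac12\big(f(\theta_t(g);x_t)+f(\theta_t(g');x_t)\big)$ and observe $y_t$.

**Theorem 3.2 (Regret bound for TrigFTPL).** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathrm R_{\rm Sq}(T)\le R_0:=320M+1=\mathcal O\big(d\log(2dLT)\big).$$

*Proof sketch.* The full argument is in Appendix C.

1. **The features separate parameters:** By (1), two parameters with different predictions receive substantially different perturbations.
2. **Instability is bounded by variance:** Integration by parts in $g$ bounds the usual FTPL stability term by half the variance of $f(\theta_t(g);x_t)$, up to $1/(8T)$.
3. **Averaging cancels the variance:** Averaging two independent predictions lowers the expected loss by exactly half that variance. The remaining regret is the size of the perturbation. ∎

**Remark 3.2.** Our algorithms use only the predictions that the oracle returns. Reading these to accuracy $1/T$ changes the bounds by constant factors. The separation between Theorems 3.1 and 3.2 thus holds under the same polynomial bit budget.

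## 4 Contextual Bandits: Formulation and Regret Bounds

In round $t$, an adaptive adversary presents contexts $x_{t,1},\dots,x_{t,K}$. The learner plays an arm $a_t$ and observes its loss $y_{t,a_t}\in[0,1]$.

**Assumption 2 (Realizability).** There is $\theta^*\in B$ such that, given the past, the contexts and the learner's current randomness, $y_{t,a}$ has mean $\mu_{t,a}=f(\theta^*;x_{t,a})$.

The regret is $\mathrm{Reg}_{\rm CB}(T)=\mathbb E\sum_t(\mu_{t,a_t}-\min_a\mu_{t,a})$. Algorithm 2 combines (2) with the inverse gap weighting rule of Abe and Long (1999) and Foster and Rakhlin (2020).

> **Algorithm 2 (TrigCB).** For $t=1,\dots,T$:
> 1. Draw $g\sim\nu$, compute $\theta_t(g)$ from the observed pairs, and set $\hat y_a=f(\theta_t(g);x_{t,a})$.
> 2. Let $\hat a=\arg\min_a\hat y_a$. Set $p_a=1/(K+\gamma(\hat y_a-\hat y_{\hat a}))$ for $a\ne\hat a$, and give $\hat a$ the remaining mass.
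> 3. Play $a_t\sim p$ and record $(x_t,y_t)=(x_{t,a_t},y_{t,a_t})$.

**Theorem 4.1 (Lower bound for convex learners).** *Let $d$ and $T$ be as in Theorem 3.1. For every $e^{\sqrt d}$-bit convex learner there is a two-armed instance, satisfying Assumptions 1 and 2 with $L=1$, on which $\mathrm{Reg}_{\rm CB}(T)\ge T^{3/4}/d^3$.*

**Theorem 4.2 (Regret bound for TrigCB).** *Under Assumptions 1 and 2, Algorithm 2 with $\gamma=\sqrt{3KT/R_0}$ satisfies $\mathrm{Reg}_{\rm CB}(T)\le2\sqrt{3KTR_0}$.*

Both theorems are proved in Appendix D.

**Remark 4.1.** Suppose we replace (2) by the linear FTPL of Remark 3.1. The proof of Theorem 4.2 then applies with $R_0=\mathcal O(d^{3/2}L\sqrt T)$. Hence $3/4$ is the optimal exponent for convex learners.

## 5 Related Work

**Oracle-Efficient Online Learning:** The closest works are those of Section 1.1, whose algorithms build on Kalai and Vempala (2005). Block et al. (2022) and Bhatt et al. (2023) raise the question of oracle-efficient fast rates for smoothed contexts. Their setting restricts the contexts, whereas ours assumes a Lipschitz parameterization. For CBs, Foster and Rakhlin (2020) ask whether an offline oracle can give optimal regret. Simchi-Levi and Xu (2022) show that it can when contexts are i.i.d.

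**Lower Bound Techniques:** Hiding good hypotheses until their stage arrives is an idea of Hazan and Koren (2016). Coupling with a truncated instance goes back at least to Nemirovski (1994). We handle adaptive queries by counting transcripts, as in Dwork et al. (2015). The flatness lemma measures local dimension by the divergence of a projection, as in Meyer and Woodroofe (2000). The layers are a variant of fractal percolation, kept apart by a standard padded random partition.

**Perturbation Techniques:** Syrgkanis et al. (2016) and Dudík et al. (2017) perturb a few features that separate a finite class. Ours are the random Fourier features of Rahimi and Recht (2007), used much like the hash functions of Valiant and Vazirani (1986). The distribution $\nu$ appears in objective perturbation (Chaudhuri et al., 2011). Our stability bound is a continuous analogue of differential consistency (Abernethy et al., 2015). Randomized estimators in bandit reductions are studied by Foster et al. (2021).

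## 6 Conclusion

For Lipschitz models accessed through a training oracle, convex regularization has optimal regret exponent $1/2$ in online regression and $3/4$ in contextual bandits. A trigonometric regularizer recovers the statistical rates. Both statements concern black-box access. The lower bound does not exclude methods that exploit a particular architecture or higher-order smoothness, and the upper bound does not make the oracle cheap to implement. The optimal exponent for smooth models remains open.

## Appendix A: Background for the Analysis

For a compact convex set $C\subset\mathbb R^d$, define its size at scale $\rho$ by
$$W_\rho(C)=\frac{\mathrm{vol}(C+\rho B)}{\mathrm{vol}(\rho B)},\qquad W_\rho(\emptyset)=0.$$
We use four standard facts.

**(F1) Projections.** The projection $\pi$ onto $C\neq\emptyset$ is 1-Lipschitz. It is the gradient of the convex function $\frac12\|w\|^2-\frac12\mathrm{dist}(w,C)^2$. So $\pi$ is monotone, and almost everywhere its Jacobian $\nabla\pi$ is symmetric with eigenvalues in $[0,1]$. For $t\ge0$ and $y\in C$,
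$$\pi\big(\pi(w)+t(w-\pi(w))\big)=\pi(w),\qquad\|w-\pi(w)\|^2+\|\pi(w)-y\|^2\le\|w-y\|^2.$$

**(F2) Area formula.** If $\Phi:\mathbb R^d\to\mathbb R^d$ is Lipschitz and injective, then $\mathrm{vol}\,\Phi(E)=\int_E|\det\nabla\Phi|$ for every measurable $E$ (Evans and Gariepy, 1992).

**(F3) Scaling and chains.** For $r\le\rho$, the set $C$ contains a translate of $(r/\rho)C$. Therefore
$$\mathrm{vol}(C+rB)\ge(r/\rho)^d\,\mathrm{vol}(C+\rho B).$$
In particular, $W_\rho$ is continuous in Hausdorff distance. A *chain* is a family of sets totally ordered by inclusion. For a bounded chain of non-empty compact sets, compactness shows that the intersection and the closure of the union are both Hausdorff limits of members.

**(F4) Poisson processes.** We say that a homogeneous Poisson process on $\mathbb R^d$ has *density $\lambda$ at scale $\rho$* if a ball of radius $\rho$ contains $\lambda$ points on average. The number of its points in $C+\rho B$ is then Poisson with mean $\lambda W_\rho(C)$. A Poisson variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

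## Appendix B: Proof of the Lower Bound (Theorem 3.1)

### B.1 The random instance

**Parameters.** Let $k\ge1$ be the integer with $d^{k+5}\le T<d^{k+6}$. Since $k\le p$, we treat $k$ as a constant and take $d$ large throughout. Set
$$Q=e^{\sqrt d},\qquad b=\Big\lfloor\frac{\sqrt d}{(\ln d)^{2k+1}}\Big\rfloor,\qquad J=b^k,\qquad\alpha=d^{-k/4-5/2},\qquad N=\Big\lfloor\frac1{18\alpha^2}\Big\rfloor.$$
For $1\le i\le k+1$ and $l\in[b]$, set
$$\rho_i=d^{-i/4},\qquad c_i=\frac d{(\ln d)^{2i}},\qquad\Gamma=Q^{5k+3},\qquad\lambda_{i,l}=e^{-c_i}\Gamma^{-l},\qquad s=\frac{\rho_{k+1}}{5d}.$$
These choices give
$$\Gamma^b\le e^{c_k},\qquad 5\alpha/s\le1/d,\qquad JN\le T,\qquad J\ge100\,d^{k/2-1}.\tag{3}$$
We identify $[J]$ with $[b]^k$ in lexicographic order, and write $j|i$ for the first $i$ digits of $j$. All random objects below are drawn independently.

**Balls.** For each $i\le k$ and each string $v\in[b]^i$ with last digit $l$, let $Z_v$ be a Poisson process with density $\lambda_{i,l}$ at scale $\rho_i$.

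**Colors.** Let $Y$ be a Poisson process with density $1$ at scale $s$. Give each of its points an independent uniform color $(j,\sigma)\in[J]\times\{\pm1\}$. Let $S_{j,\sigma}$ be the set of $\theta$ such that some point of $Y$ with color $(j,\sigma)$ is within distance $s-4\alpha$ of $\theta$, and every other point of $Y$ is at distance at least $s-\alpha$. These sets are closed. By the triangle inequality, sets with different colors are at distance at least $3\alpha$.

**Layers.** Define the closed sets
$$A_{j,\sigma}=S_{j,\sigma}\cap\bigcap_{i=1}^k\big(Z_{j|i}+\rho_iB\big),\qquad A_{>j}=\bigcup_{j'>j}\big(A_{j',+1}\cup A_{j',-1}\big).$$
Let $\mathcal G_j$ be the $\sigma$-field generated by the colored process $Y$ and by all $Z_{j'|i}$ with $j'\le j$ and $i\le k$.

**Model.** Draw contexts $\xi_1,\dots,\xi_J$ uniformly from $[0,1]$, and draw uniform signs $\tau_1,\dots,\tau_J$. With $\psi_{j,\sigma}(\theta)=(\alpha-\mathrm{dist}(\theta,A_{j,\sigma}))_+$, put
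$$f(\theta;\xi_m)=\frac12+\sum_{\sigma}\sigma\,\psi_{m,\sigma}(\theta)+\tau_m\sum_{j>m}\sum_\sigma\psi_{j,\sigma}(\theta).\tag{4}$$
For every other context $x$, put $f(\theta;x)=\frac12$. The functions $\psi_{j,\sigma}$ are 1-Lipschitz and their supports are at least $\alpha$ apart. So $f$ is locally 1-Lipschitz, and hence 1-Lipschitz on $B$.

The *truncated model* $f^{(j)}$ is obtained by deleting every $\psi_{j',\sigma}$ with $j'>j$. It is determined by $\mathcal G_j$, by $\xi_1,\dots,\xi_j$ and by $\tau_1,\dots,\tau_{j-1}$. In particular, it does not depend on $\tau_j$.

**Data.** Stage $j$ consists of $N$ rounds with context $\xi_j$ and independent $\mathrm{Bernoulli}(\frac12+\alpha\tau_j)$ labels. The last $T-JN$ rounds have context $0$ and fair labels. By (4), any $\theta^*\in A_{J,\tau_J}\cap B$ gives the correct mean in every round.

### B.2 Proof of Theorem 3.1

We state three lemmas as they are needed, and prove them in Appendix B.3.

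**1. Convex sets stay large at finer scales.**

**Lemma B.1 (Flatness).** *Let $C\subseteq2B$ be compact and convex. Let $0<\rho\le1$, $0<\epsilon\le1/4$, $n\ge0$ and $\kappa=e^{2\epsilon d}$. Suppose that $W_\rho(C)\ge6\kappa(2d/\rho)^n$. Then there is a set of centers $z$, of volume at least $\mathrm{vol}(C+\rho B)/(8\kappa)$, on which*
$$W_{\sqrt\epsilon\rho}\big(C\cap B(z,\rho)\big)\ge2^n/(8\kappa).$$

**2. The current layer shields the later ones.** Fix a stage $j$. Call a set *pierced* if, for each sign $\sigma$, it contains a point $u$ with $B(u,\alpha^2)\subseteq A_{j,\sigma}$.

**Lemma B.2 (Shielding).** *Let $\mathcal C$ be a non-random chain of compact convex subsets of $2B$. There is an event in $\mathcal G_j$, of probability at least $1-e^{-2Q}$, on which the following hold.*

*(a) If $B\in\mathcal C$, then $B$ is pierced.*

*(b) Given $\mathcal G_j$, the probability that some unpierced member of $\mathcal C$ meets $A_{>j}$ is at most $Q^{-2}$.*

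**3. The oracle reveals nothing about the current sign.** For a convex regularizer $\Psi$ and a point $\theta$ with $\Psi(\theta)<\infty$, let
$$C_\theta=\{\theta'\in B:\ (\Psi(\theta'),\theta')\le_{\rm lex}(\Psi(\theta),\theta)\}.$$
This set is convex. Indeed, a proper convex combination of two members has $\Psi$-value at most $\Psi(\theta)$. Equality forces both members to have value $\Psi(\theta)$, and then both they and their combination are lexicographically at most $\theta$.

Let $\mathcal R$ be the set of multiples of $\alpha^2/2$ in $[0,2\alpha]$, so that $|\mathcal R|\le5/\alpha$. For each $r\in\mathcal R$, the sets $\overline{C_\theta}+rB$ form a chain $\mathcal C_r(\Psi)$ as $\theta$ varies.

**Lemma B.3 (Agreement).** *A query with convex regularizer $\Psi$ has the same answer under $f$ and under $f^{(j)}$, provided that:*

*(i) no unpierced member of any $\mathcal C_r(\Psi)$, $r\in\mathcal R$, meets $A_{>j}$;*

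*(ii) the answer $\theta^\circ$ under $f^{(j)}$ satisfies $\mathrm{dist}(\theta^\circ,A_{>j})>\alpha$;*

*(iii) the query contains none of $\xi_{j+1},\dots,\xi_J$.*

Because the oracle is deterministic, we may assume that the learner makes at most $Q$ queries and reads one bit from each. Define the *ideal run* by answering with $f^{(j)}$ whenever $\xi_j$ is the latest of the contexts $\xi_1,\dots,\xi_J$ to have appeared. Queries before the first round use $f^{(1)}$. We claim that the real and ideal runs coincide with probability $1-o(1)$. By induction over the queries, it suffices that (i)–(iii) hold throughout the ideal run.

Ideal queries in stage $j$ do not depend on $\xi_{j+1},\dots,\xi_J$. So (iii) holds almost surely.

Now fix the learner's random seed, the contexts, the signs and all labels. These are independent of the Poisson processes. Each query and its stage are then determined by the preceding answer bits, so at most $2^Q$ queries are possible. Apply Lemma B.2 to every chain of every possible query. All the resulting events hold except with probability
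$$2^Q\,(5/\alpha)\,e^{-2Q}=o(1).$$

Consider a bit string that leads to a query in stage $j$. The event that the ideal run produces this string is $\mathcal G_j$-measurable, and so is $\theta^\circ$. On the events of Lemma B.2 for this query, (i) fails with conditional probability at most $(5/\alpha)Q^{-2}$. If (ii) fails, then some $Z_{j'|k}$ with $j'>j$ has a point within $\rho_k+\alpha$ of $\theta^\circ$. This has conditional probability at most
$$Je^{-c_k}(1+\alpha/\rho_k)^d\le Q^{-2}.$$
Summing over the at most $Q$ queries that are made gives $(5/\alpha+1)/Q=o(1)$. This proves the claim.

**4. Each stage costs a constant.** In each round of stage $j$, regard the sign of $\hat y_t-\frac12$ as a guess for $\tau_j$, with ties counted as $+1$. Condition on the Poisson processes, the contexts, the seed, and the signs and labels of earlier stages. Since $f^{(j)}$ does not depend on $\tau_j$, the ideal guess is a fixed function of at most $N$ labels from stage $j$.

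The two possible laws of a label have Kullback–Leibler divergence $2\alpha\ln\frac{1+2\alpha}{1-2\alpha}\le9\alpha^2$. By Pinsker's inequality, the two laws of $N$ labels are within total variation $\sqrt{9\alpha^2N/2}\le\frac12$. Each ideal guess is therefore wrong with probability at least $\frac14$.

By Lemma B.2(a) with $j=J$ and $\mathcal C=\{B\}$, a point $\theta^*\in A_{J,\tau_J}\cap B$ exists with probability $1-o(1)$. Combine this with Step 3. In each of the first $JN$ rounds, with probability at least $\frac15$, the point $\theta^*$ exists and the real guess is wrong. Hence there is a realization of the model, contexts and signs for which $\theta^*$ exists and
$$\mathbb E[\text{number of wrong guesses}]\ \ge\ \frac{JN}5\ \ge\ \frac J{100\alpha^2}.\tag{5}$$
A wrong guess has $(\hat y_t-f(\theta^*;x_t))^2\ge\alpha^2$. By (3), the expected sum of these squared errors is at least $J/100\ge d^{k/2-1}\ge\sqrt T/d^4$. This expected sum equals the expected regret against $\theta^*$, which is at most $\mathrm R_{\rm Sq}(T)$. ∎

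### B.3 Proofs of the intermediate lemmas

**Proof of Lemma B.1.** Put
$$\delta=\sqrt\epsilon\rho,\qquad r_1=\rho\sqrt{1-\epsilon},\qquad r_2=\rho\sqrt{1-2\epsilon},\qquad v=\mathrm{vol}(C+\rho B).$$
By (F3), $\mathrm{vol}(C+r_2B)\ge(1-2\epsilon)^{d/2}v\ge v/\kappa$. Let $\pi$ be the projection onto $C$, and let $D(w)=\mathrm{tr}\,\nabla\pi(w)$.

*First, $D$ is large on a large set.* Let $t=2d/\rho$ and $\Phi(w)=\pi(w)+t(w-\pi(w))$. By (F1), $\Phi$ is injective, and it maps $C+r_2B$ into $(2+t\rho)B$. An eigenvalue $\mu$ of $\nabla\pi$ gives an eigenvalue $\mu+t(1-\mu)\ge t^{1-\mu}$ of $\nabla\Phi$. Hence $\det\nabla\Phi\ge t^{d-D}$. By (F2) and the hypothesis,
$$\mathrm{vol}\{w\in C+r_2B:D(w)<n\}\le t^{n-d}(2+t\rho)^d\,\mathrm{vol}(B)\le3t^n\,\mathrm{vol}(\rho B)\le\frac v{2\kappa}.$$
So $E=\{w\in C+r_2B:D(w)\ge n\}$ has volume at least $v/(2\kappa)$.

*Second, many centers are close to $E$.* Let $u$ be uniform in $\delta B$, and let $P(z)=\Pr(z+u\in E)$. Fix $w\in E$. With probability at least $\frac12$ we have $\langle u,w-\pi(w)\rangle\ge0$, and then $\|w-u-\pi(w)\|^2\le r_2^2+\delta^2=r_1^2$. By Fubini's theorem,
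$$\int_{C+r_1B}P(z)\,dz=\int_E\Pr(w-u\in C+r_1B)\,dw\ge\frac v{4\kappa}.$$
We have $P\le1$ and $\mathrm{vol}(C+r_1B)\le v$. Therefore $G=\{z\in C+r_1B:P(z)\ge1/(8\kappa)\}$ has volume at least $v/(8\kappa)$.

*Third, every $z\in G$ has the required property.* Let $u\in\delta B$, $y=\pi(z)$ and $y'=\pi(z+u)$. Expanding the inequality in (F1) at $w=z+u$ gives
$$\|z-y'\|^2\le\|z-y\|^2+2\langle u,y'-y\rangle-\|y'-y\|^2\le r_1^2+\delta^2=\rho^2.$$
So the map $u\mapsto u+\pi(z+u)$ sends $\delta B$ into $(C\cap B(z,\rho))+\delta B$. It is injective because $\pi$ is monotone. Its Jacobian determinant is at least $2^{D(z+u)}$, since $1+\mu\ge2^\mu$ on $[0,1]$. By (F2),
$$W_\delta(C\cap B(z,\rho))\ge2^nP(z)\ge2^n/(8\kappa).\qquad∎$$

**Proof of Lemma B.2.** Write $j=(l_1,\dots,l_k)$ and $Z_i=Z_{j|i}$. Define the thresholds $w_i=Q^5/\lambda_{i,l_i}$ for $i\le k$, and $w_{k+1}=Q^5$. By (3),
$$w_i\ge Q^5e^{c_i}\ \ (i\le k),\qquad w_i\le Q^5e^{2c_i}\ \ (i\le k+1).\tag{6}$$

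For $1\le i\le k+1$, a *tuple of level $i$* is a sequence $\mathbf z=(z_1,\dots,z_{i-1})$ with $z_m\in Z_m\cap3B$. For $C\in\mathcal C$, put
$$C_{\mathbf z}=C\cap\bigcap_{m<i}B(z_m,\rho_m),$$
and call $C_{\mathbf z}$ *large* if $W_{\rho_i}(C_{\mathbf z})\ge w_i$.

For fixed $\mathbf z$, these sets form a chain. Let $C^+_{\mathbf z}$ be the intersection of its large members, if there are any. Let $C^-_{\mathbf z}$ be the closure of the union of its other members. Both are compact convex sets determined by $\mathbf z$. By (F3),
$$W_{\rho_i}(C^+_{\mathbf z})\ge w_i\ge W_{\rho_i}(C^-_{\mathbf z}).$$

The event in the lemma is that every tuple $\mathbf z$, of every level $i$, satisfies the following conditions.

- **(E1)** If $i\le k$ and $C^+_{\mathbf z}$ is defined, some $z\in Z_i$ has $W_{\rho_{i+1}}(C^+_{\mathbf z}\cap B(z,\rho_i))\ge w_{i+1}$.
- **(E2)** If $i\le k$, at most $2Q^5$ points of $Z_i$ lie in $C^-_{\mathbf z}+\rho_iB$.
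- **(E3)** If $i=k+1$ and $C^+_{\mathbf z}$ is defined, then $C^+_{\mathbf z}$ is pierced.

*Probability of the event.* Condition on $Z_1,\dots,Z_{i-1}$ and fix a tuple of level $i$.

For (E1), apply Lemma B.1 to $C^+_{\mathbf z}$ with $\rho=\rho_i$, $\epsilon=d^{-1/2}$ and $n=3c_{i+1}$. Then $\kappa=Q^2$ and $\sqrt\epsilon\rho=\rho_{i+1}$. The hypothesis follows from (6), because $c_i=c_{i+1}\ln^2d$ implies $(2d/\rho_i)^n\le e^{c_i}$. Since $3\ln2>2$ and $c_{i+1}/\sqrt d\to\infty$, we also have
$$2^n/(8Q^2)\ge Q^5e^{2c_{i+1}}\ge w_{i+1}.$$
The set of centers given by Lemma B.1 contains on average at least $\lambda_{i,l_i}w_i/(8Q^2)\ge Q^2$ points of $Z_i$. So (E1) fails with probability at most $e^{-Q^2}$.

For (E2), the count is Poisson with mean at most $\lambda_{i,l_i}w_i=Q^5$. By (F4), it exceeds $2Q^5$ with probability at most $e^{-Q^2}$.

For (E3), take a maximal $5s$-separated subset $\{y_0,\dots,y_n\}$ of $C^+_{\mathbf z}$. The balls of radius $5s=\rho_{k+1}/d$ around these points cover $C^+_{\mathbf z}$. Hence $Q^5\le(n+1)(1+1/d)^d$, which gives $n\ge Q^4$. The midpoints $u_r=(y_0+y_r)/2$, for $1\le r\le n$, lie in $C^+_{\mathbf z}$. By the parallelogram law,
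$$\|u_r-z_m\|^2\le\rho_m^2-25s^2/4\qquad(m\le k).$$
Since $\rho_m\le1$ and $\alpha\le s$, it follows that $B(u_r,\alpha^2)\subseteq B(z_m,\rho_m)$ for every $m\le k$.

Fix a sign $\sigma$. Suppose $B(u_r,s)$ contains exactly one point of $Y$, and that this point has color $(j,\sigma)$ and lies within $s-5\alpha$ of $u_r$. Then $B(u_r,\alpha)\subseteq S_{j,\sigma}$, and so $B(u_r,\alpha^2)\subseteq A_{j,\sigma}$. By (3), this happens with probability
$$\frac{e^{-1}(1-5\alpha/s)^d}{2J}\ge\frac1{22J}.$$
The midpoints are at least $5s/2$ apart, so the balls $B(u_r,s)$ are disjoint and these events are independent. Thus (E3) fails with probability at most $2e^{-Q^4/(22J)}\le e^{-Q^2}$.

The expected number of tuples is at most $(k+1)\prod_{i\le k}(3/\rho_i)^d=e^{\mathcal O(d\log d)}$. The expected number of failures is therefore at most $e^{-2Q}$.

*Part (a).* Suppose that $C_{\mathbf z}$ is large for some $C\in\mathcal C$ and some tuple $\mathbf z$. Then $C_{\mathbf z}\supseteq C^+_{\mathbf z}$. If the level is at most $k$, (E1) extends $\mathbf z$ to a tuple of the next level for which $C$ still gives a large set. Repeating this and then applying (E3) shows that $C$ is pierced. For $C=B$ we can start from the empty tuple, because $W_{\rho_1}(B)\ge d^{d/4}\ge w_1$.

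*Part (b).* Form a tree whose root is the empty tuple. The children of a tuple $\mathbf z$ of level $i\le k$ are the tuples $(\mathbf z,z)$ with $z\in Z_i\cap(C^-_{\mathbf z}+\rho_iB)$. This tree is $\mathcal G_j$-measurable. By (E2), it has at most $(2Q^5)^{i-1}$ nodes of level $i$.

Let $C\in\mathcal C$ be unpierced. By the argument for (a), no $C_{\mathbf z}$ is large, so $C_{\mathbf z}\subseteq C^-_{\mathbf z}$ for every $\mathbf z$. By induction on the level, every tuple with $C_{\mathbf z}\ne\emptyset$ belongs to the tree.

Now suppose that $C$ contains a point $u\in A_{j',\sigma}$ with $j'>j$. Let $i$ be the first position at which $j'$ and $j$ differ. The first $i-1$ digits agree, so $u\in C_{\mathbf z}$ for some tuple $\mathbf z$ of level $i$. Moreover, $Z_{j'|i}$ has a point within $\rho_i$ of $u$, and hence a point in $C^-_{\mathbf z}+\rho_iB$.

The string $j'|i$ equals $(l_1,\dots,l_{i-1},l)$ for some $l>l_i$, so $Z_{j'|i}$ is independent of $\mathcal G_j$. A union bound over $i$, over $l$ and over the nodes of the tree bounds the conditional probability in (b) by
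$$\sum_{i=1}^k(2Q^5)^{i-1}\,w_i\sum_{l>l_i}\lambda_{i,l}\ \le\ \frac{k(2Q^5)^k}{\Gamma}\ \le\ Q^{-2}.\qquad∎$$

**Proof of Lemma B.3.** Let $F$ and $F^\circ$ be the objectives of the query under $f$ and $f^{(j)}$. By (iii), the two models make the same predictions on the queried contexts whenever $\mathrm{dist}(\theta,A_{>j})>\alpha$. By (ii), this includes $\theta^\circ$. It therefore suffices to show that
$$(F^\circ(\theta^\circ),\theta^\circ)\le_{\rm lex}(F(\theta),\theta)$$
for every $\theta$ with $\Psi(\theta)<\infty$ and $r:=\mathrm{dist}(\theta,A_{>j})\le\alpha$.

Choose $r'\in\mathcal R\cap[r,r+\alpha^2/2]$. The set $\overline{C_\theta}+r'B$ meets $A_{>j}$, so it is pierced by (i). It thus contains a point $u$ with $B(u,\alpha^2)\subseteq A_{j,\tau_j}$. Some $\theta_1\in C_\theta$ satisfies $\|\theta_1-u\|\le r+\alpha^2$, and hence $\mathrm{dist}(\theta_1,A_{j,\tau_j})\le r$.

On the other hand, the separation of colors gives $\mathrm{dist}(\theta,A_{j,\tau_j})\ge3\alpha-r\ge r$. The segment from $\theta_1$ to $\theta$ lies in $C_\theta$. By continuity, it contains a point $\theta'$ with $\mathrm{dist}(\theta',A_{j,\tau_j})=r$. By (4),
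$$f^{(j)}(\theta';\xi_m)=\tfrac12+(\alpha-r)\tau_m=f(\theta;\xi_m)\qquad(m\le j).$$
Both predictions equal $\frac12$ on all other queried contexts, so the $\Lambda$-terms of $F^\circ(\theta')$ and $F(\theta)$ agree. Since $\theta^\circ$ is the answer under $f^{(j)}$ and $\theta'\in C_\theta$,
$$(F^\circ(\theta^\circ),\theta^\circ)\le_{\rm lex}(F^\circ(\theta'),\theta')\le_{\rm lex}(F(\theta),\theta).\qquad∎$$

## Appendix C: Proof of the Upper Bound (Theorem 3.2)

**1. The features separate parameters.**

**Lemma C.1.** *If $C_0$ is large enough, independent frequencies $\omega_i\sim\mathcal N(0,I/\delta^2)$ satisfy (1) with probability at least $1-\delta^2/2$.*

**2. Instability is bounded by variance.** For a continuous function $F:B\to\mathbb R$, let $q_F$ be the law of the minimizer of $F-80\langle g,\phi\rangle$ when $g\sim\nu$.

**Lemma C.2.** *For every $x$ and every $y\in[0,1]$, the loss $\ell=(f(\cdot\,;x)-y)^2$ satisfies*
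$$\mathbb E_{q_F}\ell-\mathbb E_{q_{F+\ell}}\ell\le\tfrac12\mathrm{Var}_{q_F}f(\cdot\,;x)+\tfrac1{8T}.$$

**3. Averaging cancels the variance.** Fix any data sequence, and let $q_t$ be the law of $\theta_t(g)$. For each $g$, the be-the-leader inequality (Kalai and Vempala, 2005) and $\|\phi\|=1$ give
$$\sum_t\ell_t(\theta_{t+1}(g))\le\min_\theta\sum_t\ell_t(\theta)+160\|g\|.$$
We have $\mathbb E\|g\|=2M$. With Lemma C.2 we obtain, for every data sequence,
$$\sum_t\Big(\mathbb E_{q_t}\ell_t-\tfrac12\mathrm{Var}_{q_t}f(\cdot\,;x_t)\Big)\le\min_\theta\sum_t\ell_t(\theta)+R_0.\tag{7}$$
The average of two independent draws has the same mean as one draw and half the variance. So the $t$-th summand in (7) is the expectation of $(\hat y_t-y_t)^2$ given the past and $(x_t,y_t)$. Taking expectations proves the theorem. ∎

**Proof of Lemma C.1.** Let $\chi(u)=2-2\cos u$ and $\chi_0(u)=\chi(u)\mathbf 1\{|u|\le2\pi\}$. Both functions are 2-Lipschitz with values in $[0,4]$. For $\Delta=\theta-\theta'$,
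$$\|\phi(\theta)-\phi(\theta')\|^2=\frac1M\sum_i\chi(\langle\omega_i,\Delta\rangle).$$
Concavity of the sine on $[0,\pi]$ gives $\chi(tu)\ge t^2\chi_0(u)$ for $t\in[0,1]$. It thus suffices to show that two empirical averages are at least $\frac12$: that of $\chi$ for $\delta\le\|\Delta\|\le2$, and that of $\chi_0$ for $\|\Delta\|=\delta$.

In both cases the mean is at least $2-2e^{-1/2}-4\Pr(|\mathcal N(0,1)|>2\pi)\ge\frac34$. By Gaussian concentration, $\frac1M\sum_i\|\omega_i\|\le2\sqrt d/\delta$ except with probability $e^{-M/2}$. On that event both averages are $(4\sqrt d/\delta)$-Lipschitz in $\Delta$.

Cover each of the two ranges by a $\delta/(32\sqrt d)$-net with at most $(1+128\sqrt d/\delta)^d$ points. By Hoeffding's inequality, the average at a net point is below $\frac58$ with probability at most $e^{-M/512}$. Moving off the net costs at most $\frac18$. A union bound completes the proof. ∎

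**Proof of Lemma C.2.** For $\beta>0$ and $t\in[0,1]$, consider the density on $B$ proportional to
$$\exp\big(\beta(80\langle g,\phi\rangle-F-t\ell)\big).$$
Let $\mathbb G_t$ denote expectation over two independent draws $\theta,\theta'$ from this density. A prime marks evaluation at $\theta'$, and $\mathbb E$ is expectation over $g\sim\nu$. Define
$$u=\ell-\mathbb E\,\mathbb G_0[\ell],\qquad H=u^2+\tfrac1T,\qquad V(t)=\mathbb E\,\mathbb G_t[H],\qquad I(t)=\tfrac\beta2\,\mathbb E\,\mathbb G_t[(u-u')^2].$$
Differentiating in $t$ and using $|u|\le1$, we get
$$\frac{d}{dt}\,\mathbb E\,\mathbb G_t[\ell]=-I(t),\qquad\frac{dV}{dt}=-\tfrac\beta2\,\mathbb E\,\mathbb G_t[(u+u')(u-u')^2]\le2I(t).\tag{8}$$

We next claim that
$$(u-u')^2\le4(H+H')\,\|\phi-\phi'\|^2.\tag{9}$$
If $\|\theta-\theta'\|\ge\delta$, this follows from (1) and $(u-u')^2\le2u^2+2u'^2$. Otherwise, since $\ell$ is $2L$-Lipschitz, (1) gives $(u-u')^2\le8L^2\delta^2\|\phi-\phi'\|^2=\frac8T\|\phi-\phi'\|^2$.

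The vector field $X(g)=\mathbb G_t[H\phi]$ is smooth and bounded, with bounded derivatives. Because $\|\phi\|=1$,
$$\mathrm{div}\,X=80\beta\,\mathbb G_t\big[H(1-\langle\phi,\phi'\rangle)\big]=40\beta\,\mathbb G_t\big[H\|\phi-\phi'\|^2\big].$$
Integration by parts against the density of $\nu$ gives
$$\mathbb E\,\mathrm{div}\,X=\mathbb E\langle X,g/\|g\|\rangle\le V(t).$$
By (9) and the symmetry between $\theta$ and $\theta'$,
$$I(t)\le4\beta\,\mathbb E\,\mathbb G_t\big[H\|\phi-\phi'\|^2\big]\le V(t)/10.$$
Now (8) and Grönwall's inequality yield $V(t)\le e^{1/5}V(0)\le\frac54V(0)$. Integrating the first identity in (8), we obtain
$$\mathbb E\,\mathbb G_0[\ell]-\mathbb E\,\mathbb G_1[\ell]\le V(0)/8.\tag{10}$$

It remains to let $\beta\to\infty$. For $t\in\{0,1\}$, the function $g\mapsto\max_\theta(80\langle g,\phi\rangle-F-t\ell)$ is convex, so it is differentiable almost everywhere. Every maximizer $\theta$ gives a subgradient $80\phi(\theta)$, and $\phi$ is injective by (1). The maximizer is therefore almost surely unique, and the densities above concentrate at it. By bounded convergence, (10) becomes
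$$\mathbb E_{q_F}\ell-\mathbb E_{q_{F+\ell}}\ell\le\tfrac18\big(\mathrm{Var}_{q_F}\ell+\tfrac1T\big).$$
Finally, $z\mapsto(z-y)^2$ is 2-Lipschitz on $[0,1]$, so $\mathrm{Var}_{q_F}\ell\le4\,\mathrm{Var}_{q_F}f(\cdot\,;x)$. ∎

## Appendix D: Proofs for Contextual Bandits (Section 4)

**Proof of Theorem 4.1.** Use the instance of Appendix B.1. Arm 1 has context $x_t$ and loss $y_t$. Arm 2 has context $0$, and its loss is a fair coin, which we include in the learner's seed. In stage $j$, regard playing arm 1 as the guess $\tau_j=-1$, and playing arm 2 as the guess $\tau_j=+1$.

The proof of (5) applies to any rule for guessing, including one that sees only some of the labels. Each wrong guess costs $\alpha$. By (3),
$$\mathrm{Reg}_{\rm CB}(T)\ge\frac J{100\alpha}\ge d^{3k/4+3/2}\ge\frac{T^{3/4}}{d^3}.\qquad∎$$

**Proof of Theorem 4.2.** Fix a round, condition on the past and on the contexts, and drop the index $t$. Let $a^*$ be an optimal arm. With expectations taken over $g$, put
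$$\Delta_a=\hat y_a-\hat y_{\hat a},\qquad\bar p_a=\mathbb E\,p_a,\qquad v_a=\mathbb E(\hat y_a-\mu_a)^2.$$
The regret of the round decomposes as
$$\sum_ap_a(\mu_a-\mu_{a^*})=\sum_ap_a\Delta_a+\sum_ap_a(\mu_a-\hat y_a)+\big(\hat y_{a^*}-\mu_{a^*}-\Delta_{a^*}\big).$$

The first term is at most $K/\gamma$. For the second term, the Cauchy–Schwarz inequality and $p_a^2\le p_a$ give
$$\mathbb E\,p_a(\mu_a-\hat y_a)\le\sqrt{\bar p_av_a}\le\frac1\gamma+\frac\gamma4\bar p_av_a.$$
For the third term, note that $p_{\hat a}\ge1/K$, so $1/p_a\le K+\gamma\Delta_a$ for every arm. By Jensen's inequality, $1/\bar p_{a^*}\le K+\gamma\,\mathbb E\Delta_{a^*}$. The expectation of the third term is therefore at most
$$\sqrt{v_{a^*}}-\mathbb E\Delta_{a^*}\le\frac1{\gamma\bar p_{a^*}}+\frac\gamma4\bar p_{a^*}v_{a^*}-\mathbb E\Delta_{a^*}\le\frac K\gamma+\frac\gamma4\bar p_{a^*}v_{a^*}.$$
The played arm has conditional law $\bar p$. Summing over rounds gives
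$$\mathrm{Reg}_{\rm CB}(T)\le\frac{3KT}\gamma+\frac\gamma2\,\mathbb E\sum_tv_{t,a_t}.$$

Inequality (7) holds for the recorded sequence, as it does for every sequence. By Assumption 2, given the past, the contexts and $a_t$, the difference $\mathbb E_{q_t}\ell_t-\ell_t(\theta^*)$ has mean $v_{t,a_t}$. We also have $\mathrm{Var}_{q_t}f(\cdot\,;x_{t,a_t})\le v_{t,a_t}$. So (7) implies $\mathbb E\sum_tv_{t,a_t}\le2R_0$, and
$$\mathrm{Reg}_{\rm CB}(T)\le3KT/\gamma+\gamma R_0=2\sqrt{3KTR_0}.\qquad∎$$
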